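\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{geometry}
\usepackage[authoryear, round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Minimal Factorizations of Stratified Graphical Models - \\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stratified graphs extend undirected graphical models with edge labels that record context-specific independencies. Nyman, Pensar, Koski and Corander state that a distribution faithful to such a graph has a minimal factorization exactly when it is faithful to a decomposable stratified graph. We give a short proof of this equivalence for the kind of factorization that their argument constructs, in which each block of variables is ordered separately. One observation about the common neighbors of an edge replaces their case analysis. Their printed definition uses instead a single ordering of all the variables. For that definition we prove that decomposability is sufficient, and show by an example on four variables that it is not necessary.
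\end{abstract}

\section{Introduction}
Decomposable graphs have had a special place in the theory of graphical models since \citet{Darroch80}. They allow a joint distribution to be assembled from its clique marginals, and this leads to the closed-form Bayesian inference of \citet{Dawid93}. An ordinary graph cannot, however, display an independence that holds for only some values of the conditioning variables. Models that can were proposed by \citet{Boutilier96} for directed graphs, and by \citet{Corander03} and \citet{Hojsgaard04} for contingency tables.

Building on this work, \citet{Nyman13} introduced stratified graphs (SGs) and singled out a decomposable subclass. Their Theorem 1 says that, among distributions faithful to an SG, those with a \textit{minimal factorization} are exactly those faithful to a decomposable SG. The argument for necessity treats four obstructions in turn: a chordless cycle, a label in a separator, two disjoint labeled edges in a clique, and a labeled triangle. Estimation and learning of SGs were developed further by \citet{Nyman14} and \citet{Janhunen17}, and related directed models were studied by \citet{Pensar13} and \citet{Alexandr22}. We know of no other proof of the theorem and of no earlier correction. All our references to it concern the arXiv text.

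The theorem cannot be proved as printed, because its ``only if'' half is false. The printed definition of a minimal factorization differs from the notion used in the accompanying proof and in the marginal likelihood calculation. Here we make the latter notion precise and prove the full equivalence for it. The ``if'' half of the printed statement follows at once. The construction used for sufficiency is that of \citet{Nyman13}. The simplification lies in necessity, where both conditions on the labels are read off from one observation and no cases are needed.

Section \ref{secSGM} contains the definitions and the corrected theorem. The counterexample to the printed statement is given in Section \ref{secCounter}, followed by a brief discussion. The main proof is in Appendix A, and Appendix B compares our conventions with the original ones.

\section{Stratified Graphical Models and Minimal Factorizations}
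\label{secSGM}
Let $X_\Delta$ be a finite family of binary variables with joint distribution $P$. All distributions are taken to be strictly positive, so that every context can be conditioned on. For a pair of nodes $e=\{\gamma,\delta\}$ and an outcome $x$, let $\omega_e(x)$ be the odds ratio of $X_\gamma$ and $X_\delta$ given $X_{\Delta\setminus e}=x_{\Delta\setminus e}$. It equals $1$ exactly when the two variables are independent in that context. The \textit{dependence graph} $G_P$ has as its edges the pairs for which $\omega_e$ is not identically $1$.

A \textit{clique} is a maximal complete set of nodes, and a graph is \textit{chordal} if every cycle on four or more nodes has a chord. We use two classical facts, both found in \citet{Lauritzen96}. By the Hammersley--Clifford theorem, $P$ factorizes according to a graph $G$ on $\Delta$ if and only if $G\supseteq G_P$. If $G$ is chordal, its cliques can be listed as $C_1,\ldots,C_k$ so that each \textit{separator} $S_i$, $i>1$, lies in an earlier clique, and every $P$ that factorizes according to $G$ satisfies
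\begin{equation}
\label{factor}
P(X_\Delta)=\prod_{i=1}^k\frac{P(X_{C_i})}{P(X_{S_i})},
\qquad S_i=C_i\cap(C_1\cup\dots\cup C_{i-1}).
\end{equation}
In particular, an edge lies in a separator if and only if it lies in more than one clique.

For an edge $e$ of $G$, let $L_e$ be the set of common neighbors of its two nodes, and put $K_e=e\cup L_e$. Then $K_e$ is the union of the cliques that contain $e$. If $P$ factorizes according to $G$, only these cliques contribute to $\omega_e(x)$, which is therefore a function of $x_{L_e}$.

\begin{definition}
\label{defSG}
Stratified graph. An SG of $P$ is a graph $G\supseteq G_P$ together with the strata $\mathcal{L}_e=\{x_{L_e}:\omega_e(x)=1\}$ of its edges. An edge is labeled if its stratum is non-empty. A distribution obeys the SG if it factorizes according to $G$ and its odds ratios equal $1$ on the strata. We call $P$ faithful to the SG if each of its conditional and context-specific independencies holds in every distribution that obeys the SG.
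\end{definition}

Thus a distribution obeys the SG exactly when its odds ratios equal $1$ wherever those of $P$ do. Neither faithfulness nor the property of an edge being labeled depends on the choice of $G\supseteq G_P$. The next two definitions are those of \citet{Nyman13}.

\begin{definition}
Decomposable SG. An SG is decomposable if its graph is chordal, no separator contains a labeled edge, and each clique has a node that belongs to all of its labeled edges.
\end{definition}

\begin{definition}
\label{defPrinted}
Minimal factorization. Order the nodes and suppose that $P(X_\Delta)=\prod_\delta P(X_\delta\mid X_{A(\delta)})$, where $A(\delta)$ consists of predecessors of $\delta$. This factorization is minimal if there is no node $\delta$ and non-empty $D\subseteq A(\delta)$ with $X_\delta\perp X_D\mid X_{\Delta\setminus(D\cup\{\delta\})}$.
\end{definition}

By the weak union property it is enough to test singletons $D$. Minimality therefore means that $\delta$ is adjacent in $G_P$ to every node of $A(\delta)$.

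The proof in Appendix A of \citet{Nyman13} departs from Definition \ref{defPrinted} in two ways. The factorization it constructs starts from \eqref{factor} and expands each marginal by the chain rule, in an ordering chosen for that marginal alone. It also rejects a factor that involves a labeled edge before the variables deciding the label are known. The following definition records both features.

\begin{definition}
\label{defBlock}
Minimal block factorization. Let $C_1,\ldots,C_k$ be any non-empty sets, called blocks, that cover $\Delta$ and satisfy \eqref{factor}. Order each block $C$ and write $P(X_C)$ as the product of the factors $P(X_\delta\mid X_B)$, where $B$ is the set of all predecessors of $\delta$ in $C$. A factor has a false dependency if, for some $\gamma\in B$, the pair $e=\{\gamma,\delta\}$
\begin{enumerate}
\item[\textup{(F1)}] is not an edge of $G_P$, or
\item[\textup{(F2)}] is a labeled edge of $G_P$ whose set $L_e$, taken in $G_P$, is not contained in $B$.
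\end{enumerate}
The block factorization is minimal if none of these factors has a false dependency.
\end{definition}

Condition (F1) is the test of Definition \ref{defPrinted}, and (F2) is the additional test used in the original proof. The blocks are not assumed to be cliques or to form a junction tree.

\begin{theorem}
\label{main}
Let $P$ be faithful to an SG. Then $P$ has a minimal block factorization if and only if it is faithful to a decomposable SG.
\end{theorem}
\begin{proof}
Given in Appendix A.
\end{proof}

For a single ordering, Theorem \ref{main} yields the ``if'' half of the printed statement, and a converse under additional hypotheses.

\begin{corollary}
\label{single}
Let $P$ be faithful to an SG.
\begin{enumerate}
\item[\textup{(a)}] If the SG is decomposable, $P$ has a minimal factorization in the sense of Definition \ref{defPrinted}.
\item[\textup{(b)}] Suppose that $P$ has a minimal factorization whose factors also avoid \textup{(F2)}, and that every ordinary conditional independence of $P$ is a separation in $G_P$. Then $P$ is faithful to a decomposable SG.
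\end{enumerate}
\end{corollary}
\begin{proof}
(a) Take a minimal block factorization and order the nodes by the first block containing them. The $i$th ratio in \eqref{factor} is $P(X_{C_i\setminus S_i}\mid X_{S_i})$. Expanding it by the chain rule gives factors whose nodes lie in $C_i$, which is complete in $G_P$ because (F1) is avoided.

(b) Let $\beta,\gamma\in A(\delta)$, with $\beta$ before $\gamma$. The path $\beta,\delta,\gamma$ shows that $\beta\in A(\gamma)$, since otherwise $X_\beta\perp X_\gamma\mid X_{A(\gamma)}$ would hold without a separation. So $\{\beta,\gamma\}$ is an edge. It is unlabeled, since the common neighbor $\delta$ is not in $A(\gamma)$. Hence the sets $A(\delta)\cup\{\delta\}$, each with $\delta$ last, form a minimal block factorization.
\end{proof}

\section{A Minimal Factorization for a Non-Decomposable SG}
\label{secCounter}
We now show that the printed statement fails, and that adding (F2) to Definition \ref{defPrinted} does not repair it. The example is a noisy version of the multiplexer familiar from \citet{Boutilier96} and \citet{Koller09}. Its faithfulness is checked by a polynomial argument of the kind used by \citet{Meek95}.

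\begin{figure}[htb]
\begin{center}
\begin{tikzpicture}[v/.style={circle,draw,inner sep=2.5pt}]
\node[v] (n1) at (0,1.3) {1};
\node[v] (n2) at (-3,0) {2};
\node[v] (n3) at (3,0) {3};
\node[v] (n4) at (0,-1.3) {4};
\draw (n1) -- (n2);
\draw (n1) -- (n3);
\draw (n2) -- node[below left] {\small $X_1=1$} (n4);
\draw (n3) -- node[below right] {\small $X_1=0$} (n4);
\draw (n1) -- node[fill=white] {\small $X_2=X_3=0$} (n4);
\end{tikzpicture}
\end{center}
\caption{An SG with a chordal graph and a label on the separator $\{1,4\}$.}
\label{diamond}
\end{figure}

\begin{theorem}
\label{counter}
There is a distribution, faithful to the SG in Figure \ref{diamond}, that has a minimal factorization in the sense of Definition \ref{defPrinted} but is not faithful to any decomposable SG. The factors also avoid \textup{(F2)}.
\end{theorem}
\begin{proof}
Let
\begin{equation}
\label{mux}
P(X_\Delta)=P(X_1)\,P(X_2\mid X_1)\,P(X_3\mid X_1)\,P(X_4\mid X_1,X_2,X_3),
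\end{equation}
where
\[
P(X_4=1\mid x_1,x_2,x_3)=
\begin{cases}
p & \text{if } x_1=0 \text{ and } x_2=1,\\
q & \text{if } x_1=1 \text{ and } x_3=1,\\
r & \text{otherwise.}
\end{cases}
\]
Choose $p,q,r$ and the five parameters of the first three factors in $(0,1)$, algebraically independent over $\mathbb{Q}$. An independence statement is a system of polynomial equations in these parameters with integer coefficients. If it holds for $P$, it therefore holds for every distribution of the same form.

First we identify the SG. Every distribution of this form satisfies
\begin{equation}
\label{cases}
X_3\perp(X_2,X_4)\mid X_1=0
\qquad\text{and}\qquad
X_2\perp(X_3,X_4)\mid X_1=1,
\end{equation}
so $\{2,3\}$ is not an edge of $G_P$. For $j\le 3$ we have $\omega_{\{j,4\}}(x)=1$ exactly when changing $x_j$ leaves the last factor unchanged. As $p,q,r$ are distinct, this gives the three labeled edges in the figure. The odds ratios $\omega_{\{1,2\}}$ and $\omega_{\{1,3\}}$ never equal $1$, since such an equality fails for the distributions with $p=q=r$ in which $X_2$ and $X_3$ depend on $X_1$. Thus the figure shows $G_P$ with its strata.

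Next, let $Q$ obey this SG. The contraction property, applied to $X_2\perp X_3\mid (X_1,X_4)$ and the labels on $\{3,4\}$ and $\{2,4\}$, gives \eqref{cases} for $Q$. Hence $Q$ factorizes as in \eqref{mux}, with a last factor that ignores $x_3$ when $x_1=0$ and ignores $x_2$ when $x_1=1$. The label on $\{1,4\}$ makes this factor the same for the parent outcomes $(0,0,0)$ and $(1,0,0)$. So $Q$ has the same form as $P$ and inherits all its independencies. This proves that $P$ is faithful.

Each variable in \eqref{mux} is conditioned only on neighbors, so the factorization is minimal. Labeled edges occur only in the last factor, which conditions on all the other variables, so (F2) is avoided as well.

Finally, the graph of any SG of $P$ is either $G_P$ or the complete graph. In the first, the separator $\{1,4\}$ is labeled. In the second, the only clique contains the disjoint labeled edges $\{1,4\}$ and $\{2,3\}$. Neither SG is decomposable.
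\end{proof}

The example locates a gap in the original argument. To exclude labels in a separator, that argument asserts that the variables on its two sides stay dependent until the separator has been observed. Here \eqref{cases} gives $X_2\perp X_3\mid X_1$, with $X_4$ still unobserved. Faithfulness permits this independence because it follows from the labels. The separation hypothesis in Corollary \ref{single}(b) is what rules it out.

\section{Discussion}
The two conditions on the labels of a decomposable SG have a common source. If the label on an edge $e$ is to be decided inside a complete block, that block must be $K_e$ and must end in a node of $e$. This characterizes decomposability through block factorizations, whereas a factorization along a single ordering does not. The marginal likelihood of \citet{Nyman13} is computed clique by clique and uses only sufficiency, so the counterexample does not affect it. It remains of interest to describe the SGs whose faithful distributions satisfy Definition \ref{defPrinted}. The labeled directed graphs of \citet{Pensar13}, which include \eqref{mux}, seem a natural setting for that question.

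\begin{thebibliography}{99}
\bibitem[Alexandr et~al.(2022)]{Alexandr22}
Alexandr, Y., Duarte, E., and Vill, J. (2022). Decomposable context-specific models. arXiv:2210.11521.

\bibitem[Boutilier et~al.(1996)]{Boutilier96}
Boutilier, C., Friedman, N., Goldszmidt, M., and Koller, D. (1996). Context-specific independence in Bayesian networks. In \textit{Proceedings of the 12th Conference on Uncertainty in Artificial Intelligence}, 115--123.

\bibitem[Corander(2003)]{Corander03}
Corander, J. (2003). Labelled graphical models. \textit{Scandinavian Journal of Statistics}, 30, 493--508.

\bibitem[Darroch et~al.(1980)]{Darroch80}
Darroch, J.~N., Lauritzen, S.~L., and Speed, T.~P. (1980). Markov fields and log-linear interaction models for contingency tables. \textit{Annals of Statistics}, 8, 522--539.

\bibitem[Dawid and Lauritzen(1993)]{Dawid93}
Dawid, A.~P. and Lauritzen, S.~L. (1993). Hyper Markov laws in the statistical analysis of decomposable graphical models. \textit{Annals of Statistics}, 21, 1272--1317.

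\bibitem[Frydenberg and Lauritzen(1989)]{Frydenberg89}
Frydenberg, M. and Lauritzen, S.~L. (1989). Decomposition of maximum likelihood in mixed graphical interaction models. \textit{Biometrika}, 76, 539--555.

\bibitem[Fulkerson and Gross(1965)]{Fulkerson65}
Fulkerson, D.~R. and Gross, O.~A. (1965). Incidence matrices and interval graphs. \textit{Pacific Journal of Mathematics}, 15, 835--855.

\bibitem[H{\o}jsgaard(2004)]{Hojsgaard04}
H{\o}jsgaard, S. (2004). Statistical inference in context specific interaction models for contingency tables. \textit{Scandinavian Journal of Statistics}, 31, 143--158.

\bibitem[Janhunen et~al.(2017)]{Janhunen17}
Janhunen, T., Gebser, M., Rintanen, J., Nyman, H., Pensar, J., and Corander, J. (2017). Learning discrete decomposable graphical models via constraint optimization. \textit{Statistics and Computing}, 27, 115--130.

\bibitem[Koller and Friedman(2009)]{Koller09}
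Koller, D. and Friedman, N. (2009). \textit{Probabilistic Graphical Models: Principles and Techniques}. MIT Press.

\bibitem[Lauritzen(1996)]{Lauritzen96}
Lauritzen, S.~L. (1996). \textit{Graphical Models}. Oxford University Press.

\bibitem[Meek(1995)]{Meek95}
Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. In \textit{Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence}, 411--418.

\bibitem[Nyman et~al.(2013)]{Nyman13}
Nyman, H., Pensar, J., Koski, T., and Corander, J. (2013). Stratified graphical models - context-specific independence in graphical models. arXiv:1309.6415.

\bibitem[Nyman et~al.(2014)]{Nyman14}
Nyman, H., Pensar, J., Koski, T., and Corander, J. (2014). Context-specific independence in graphical log-linear models. arXiv:1409.2713.

\bibitem[Pensar et~al.(2013)]{Pensar13}
Pensar, J., Nyman, H., Koski, T., and Corander, J. (2013). Labeled directed acyclic graphs: a generalization of context-specific independence in directed graphical models. arXiv:1310.1187.
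\end{thebibliography}

\section*{Appendix A}
Faithfulness enters the proof only through the following lemma.

\begin{lemma}
\label{adjacent}
If $P$ is faithful to an SG and $X_\gamma\perp X_\delta\mid X_A$ for some $A\subseteq\Delta\setminus\{\gamma,\delta\}$, then $e=\{\gamma,\delta\}$ is not an edge of $G_P$.
\end{lemma}
\begin{proof}
Fix an outcome $x$, and for $t>0$ let $Q_t(y)\propto P(y)\prod_{\beta\notin e}t^{|y_\beta-x_\beta|}$. Factors in one variable cancel from all odds ratios, so $Q_t$ obeys the SG. By faithfulness, $Q_t(X_e\mid x_A)$ is a product distribution. So is its limit as $t\to0$, which is $P(X_e\mid x_{\Delta\setminus e})$. Thus $\omega_e(x)=1$ for every $x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We work in $G_P$ until the last paragraph. An ordered block $C$ avoids (F1) exactly when it is complete, and then $C\subseteq K_e$ for each edge $e\subseteq C$. It avoids (F2) exactly when, for each labeled edge $e\subseteq C$, all of $K_e$ has appeared in $C$ by the time both nodes of $e$ have. Hence:
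\begin{quote}
$(\ast)$\quad A block $C$ has no false dependency if and only if it is complete and every labeled edge $e\subseteq C$ satisfies $K_e=C$ and contains the last node of $C$.
\end{quote}

\textit{Sufficiency.} Suppose that the SG on $G_P$ is decomposable. Take its cliques as the blocks in \eqref{factor}, and in each clique put last a node common to its labeled edges. A labeled edge $e\subseteq C$ lies in no separator, hence in no other clique, so $K_e=C$. By $(\ast)$ the block factorization is minimal.

\textit{Necessity.} Take a minimal block factorization and put $H_i=C_1\cup\dots\cup C_i$, with $H_0=\emptyset$. Summing out the variables outside $H_i$ in \eqref{factor}, last block first, gives
\[
P(X_{H_i})=P(X_{H_{i-1}})\,P(X_{C_i\setminus S_i}\mid X_{S_i}).
\]
By Lemma \ref{adjacent}, no edge joins $C_i\setminus S_i$ to $H_i\setminus C_i$. Given a non-empty set $Z$ of nodes, take the least $i$ with $Z\subseteq H_i$ and a node $\delta\in Z\setminus H_{i-1}$. Then $\delta$ and all its neighbors in $Z$ lie in the complete set $C_i$. Applied to a cycle on four or more nodes, this gives a chord, as in the elimination argument of \citet{Fulkerson65}. Applied to a clique $C$, it shows that $C$ is a block. By $(\ast)$, the labeled edges in $C$ share its last node and lie in no other clique, hence in no separator. So the SG on $G_P$, to which $P$ is faithful, is decomposable.

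\textit{Superfluous edges.} It remains to check that a decomposable SG of $P$ on a larger graph $G$ can be reduced to one on $G_P$. An edge $e$ of $G$ outside $G_P$ is labeled, so $K_e$ is complete. Deleting $e$ preserves chordality \citep{Frydenberg89}: a new chordless cycle would be split by $e$ into two triangles, giving two non-adjacent nodes in $K_e$. For any other labeled edge $f$, the set $K_f$ stays complete, because if $e\subseteq K_f$, then $e$ shares a node with $f$ and its other node leaves $K_f$. Thus $f$ still lies in only one clique. Every new clique lies in an old one, so its labeled edges still share a node. Deleting such edges one at a time therefore gives a decomposable SG on $G_P$.
\end{proof}

\section*{Appendix B}
Definition \ref{defSG} spells out the faithfulness condition of \citet{Nyman13}, reading ``deducible'' as ``true in every distribution that obeys the SG''. Its wording differs from theirs in two further respects.

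First, they define the stratum of $e$ by conditioning on $X_{L_e}$ alone. In a chordal graph this gives the same stratum. Indeed, every path other than $e$ between the two nodes of $e$ meets $L_e$, since a shortest exception would form a chordless cycle with $e$. Given $x_{L_e}$, summing out the variables outside $K_e$ thus multiplies the table of $X_e$ only by factors in one variable, which leaves the odds ratio unchanged. For non-chordal graphs, \citet{Nyman14} point out that conditioning on $X_{L_e}$ alone is not appropriate, and they admit only chordal graphs. Definition \ref{defSG} extends their description of strata by odds ratios to all graphs.

Second, they allow labels implied by other labels to be left out. For a faithful $P$ this does not change which edges are labeled. If an edge $e=\{\gamma,\delta\}$ carries no label, the distribution proportional to $2^{x_\gamma x_\delta}$ satisfies all the restrictions and has $\omega_e\equiv2$. By faithfulness, the odds ratio $\omega_e$ of $P$ then never equals $1$. Theorems \ref{main} and \ref{counter} therefore hold whether or not implied labels are shown.

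\end{document}
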